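# Convexity of the Sigmoidal Approximation for Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sigmoidal approximation (SigVaR) of Cao and Zavala improves on the conditional value-at-risk (CVaR) by approximating the indicator function with a nonconvex function. We ask whether the optimization problem must lose convexity as well. For constraints that are affine in Gaussian or other elliptical log-concave data, SigVaR with risk level $\alpha$ and shape parameter $\mu$ is convex exactly when $\alpha\mu\le1$. Beyond this threshold, deciding feasibility is NP-hard. Even so, for $\alpha\le1/4$, every local minimizer that is no worse than the CVaR optimum is global. For skewed data we find the exact amount of CVaR needed to restore convexity: $(1-\theta)\mathrm{VaR}_{1-\alpha}+\theta\,\mathrm{CVaR}_{1-\alpha}$ is subadditive for all log-concave vectors if and only if $\theta\ge3\alpha/(2+\alpha)$. The same weight works for Borell's heavy-tailed laws with tail index above one. For log-concave data, this gives a convex conservative approximation that loses a factor of at most $e^{3\alpha/2}$ in the risk level, where CVaR can lose a factor $e$.

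## 1 Problem Definition and Setting

Our subject is the chance-constrained program (CC-P)

$$\min_{x\in\mathcal X}\ \varphi(x)\quad\text{s.t.}\quad \mathbb P(f(x,\Xi)\le0)\ge1-\alpha,$$

where $\alpha\in(0,1)$ and $\Xi$ is an integrable random vector in $\mathbb R^d$. The constraint says that the quantile $\mathrm{VaR}_{1-\alpha}(f(x,\Xi))$ is nonpositive. Replacing VaR by $\mathrm{CVaR}_{1-\alpha}(Z):=\min_t\{t+\alpha^{-1}\mathbb E[Z-t]_+\}$ gives the conservative problem CVaR-P [2], with optimal value $\varphi_c$.

Cao and Zavala [1] instead use, for $\mu,\tau>0$,

$$\psi(z):=\Big[2\frac{1+\mu}{\mu+e^{-\tau z}}-1\Big]_+,\qquad \mathrm{SigVaR}(Z):=\inf\{t:\mathbb E\psi(Z-t)\le\alpha\}.$$

Their problem SigVaR-P imposes $\mathrm{SigVaR}(f(x,\Xi))\le0$. We denote its feasible set by $\mathcal X_{ss}(\alpha)$. Their scheme `SigVaR-Alg` first computes a solution $x_c$ of CVaR-P and its value-at-risk $t_c<0$. It then solves SigVaR-P with warm starts, for increasing $\mu\ge\bar\mu\approx2.505$ and $\tau=(\mu+1)/(2|t_c|)$. They show that $x_c$ is feasible for the first subproblem and that the feasible sets grow along the sequence [1, Sections 3.1–3.2]. Their convergence theorem concerns global solutions, whereas their experiments use local solvers.

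Risk measures of the form of SigVaR are convex over all distributions only when the loss function is convex [3]. On a fixed distribution, much more can be true. VaR is convex for $\alpha\le1/2$ when the data are Gaussian [4] or symmetric log-concave [5]. The latter fact rests on the floating-body theorem of Meyer and Reisner [6], which Bobkov [7] extended to symmetric heavy-tailed laws. Other results give convexity at small risk levels for particular families, such as elliptical laws [8] and separable constraints with generalized hyperbolic data [9]. The methods in [10, 11] tighten CVaR by bisection or scenario-wise scaling. Local minimizers of nonconvex approximations are studied in [12, 13], and [13] shows that they can be poor.

In this work we determine when SigVaR-P is convex for elliptical log-concave data (Theorems 1 and 2). We show that the CVaR initialization avoids the nonconvex part of the problem (Theorem 3). We then drop symmetry and prove a sharp counterpart of the convexity theorems in [5–7] (Theorems 4 and 5). To our knowledge these results are new. They concern exact expectations, and sampling can create additional local minimizers [14].

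Section 2 collects tools. Section 3 treats elliptical data, and Section 4 treats skewed and heavy-tailed data. Section 5 gives an NLP formulation and an example, and Section 6 concludes.

## 2 Review on Convexity Tools

The following is in force throughout.

**Assumption 1.** The set $\mathcal X$ is compact and convex, and $\varphi$ is continuous and convex. Moreover, $f(x,\xi)=f_0(x)+\sum_i\xi_if_i(x)$ with continuous $f_i$, and $f(\cdot,\xi)$ is convex for every $\xi$ in the support of $\Xi$.

Let $\mathcal L$ be the space of affine functions of $\Xi$. All risk measures $\rho$ below are monotone and satisfy $\rho(Z+c)=\rho(Z)+c$. If $\rho$ is convex on $\mathcal L$, then $x\mapsto\rho(f(x,\Xi))$ is convex. If $\rho$ is not convex along a line $Z+sY$ in $\mathcal L$, then $f=Z+x_1Y-x_2$ has a nonconvex feasible set on a large box. It therefore suffices to study convexity on $\mathcal L$.

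### 2.1 Distribution Classes

We call $\Xi$ *elliptical log-concave* if there is a variable $N$ with an even log-concave density such that every $Z\in\mathcal L$ has the law of $\mathbb EZ+\mathrm{sd}(Z)N$. Gaussian laws and uniform laws on ellipsoids are examples.

For $\nu>1$, let $\mathcal B_\nu$ be Borell's class of $(-1/\nu)$-concave laws [15]. These are the laws whose density on the affine hull of their support, of dimension $j$, is $\phi^{-(\nu+j)}$ for a convex $\phi$ with values in $(0,\infty]$. The class is closed under affine maps. In one dimension, its survival functions $\bar F$ have $\bar F^{-1/\nu}$ convex. It contains all log-concave laws, the multivariate Student and Pareto laws of tail index $\nu$, and their restrictions to convex sets.

### 2.2 SigVaR as a Quantile

Set $M:=1+2/\mu$. Let $W$ be independent of $\Xi$ with distribution function $\psi/M$. This is a truncated logistic law, so it is log-concave. Since $\mathbb E\psi(Z-t)=M\,\mathbb P(Z-W>t)$,

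$$\mathrm{SigVaR}(Z)=\mathrm{VaR}_{1-\alpha/M}(Z-W).\tag{1}$$

### 2.3 Second Moments of Sections

The next lemma is a functional form of Berck's Brunn theorem for moments [16]. The balancing device in its proof is borrowed from Meyer and Reisner [17].

**Lemma 1.** Let $P$ be log-concave on $\mathbb R^2$, with $0<\int P(s,t)\,dt<\infty$ for all $s$. Then $V(s):=\min_c\int(t-c)^2P(s,t)\,dt$ satisfies $V(\frac{s_0+s_1}2)^2\ge V(s_0)V(s_1)$.

*Proof.* Marginals of log-concave functions are log-concave [18]. Hence $A_\pm(s,c):=\int[\pm(t-c)]_+^2P(s,t)\,dt$ are log-concave in $(s,c)$. Put $H:=A_++A_-$. The fraction $A_+/H$ is continuous in $c$, with limits $1$ and $0$ at $-\infty$ and $+\infty$. For any $c$ we can thus find $r$ such that this fraction takes a common value $\lambda$ at $(s_0,c+r)$ and $(s_1,c-r)$. Applying log-concavity to $A_+$ and $A_-$ separately gives

$$H\big(\tfrac{s_0+s_1}2,c\big)\ge\big(\lambda+(1-\lambda)\big)\sqrt{H(s_0,c+r)H(s_1,c-r)}\ge\sqrt{V(s_0)V(s_1)}.\qquad\Box$$

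### 2.4 Ball's Convex Body

We use the following theorem of Ball [19] and Bobkov [7]; see also [20]. If $p$ is a positive probability density on $\mathbb R^2$ and $p^{-1/3}$ is convex, then

$$\mathcal N(\xi):=\Big(2\int_0^\infty r\,p(r\xi)\,dr\Big)^{-1/2}\tag{2}$$

is convex and positively homogeneous. No symmetry is required. Set $K:=\{\mathcal N\le1\}$. By polar coordinates, the area of $K\cap C$ equals $\int_Cp$ for every cone $C$ with apex $0$.

## 3 Convexity of the SigVaR Approximation

In this section $\Xi$ is elliptical log-concave and not constant. Centering the sigmoid at its inflection point gives $\psi(z)=\chi(\tau z+\log\mu)$, where

$$\chi(t):=\big[\mu^{-1}+(1+\mu^{-1})\tanh(t/2)\big]_+.$$

Its derivative is $k=\ell\,1_{(-\Delta,\infty)}$, where $\Delta:=\log(1+2/\mu)$ and $\ell$ is a positive multiple of $\operatorname{sech}^2(t/2)$. In particular, $\ell$ is even and $k$ is log-concave.

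Define $G(s,\sigma):=\mathbb E\chi(s+\sigma N)$. This function is continuous, and it is strictly increasing in $s$ wherever it is positive. So $G(s,\sigma)=\alpha$ has a unique solution $\bar s(\sigma)$, which is continuous in $\sigma$. For $Z\in\mathcal L$,

$$\mathrm{SigVaR}(Z)=\mathbb EZ+\tau^{-1}\big(\log\mu-\bar s(\tau\,\mathrm{sd}(Z))\big).\tag{3}$$

**Lemma 2.** The function $\min\{\bar s,0\}$ is nonincreasing and concave on $[0,\infty)$.

*Proof.* For $s\le0\le t$ we have $k(s+t)\ge k(s-t)$. Since $N$ is symmetric,

$$G(s,\cdot)\text{ is nondecreasing on }[0,\infty)\text{ for every }s\le0.\tag{4}$$

Thus $\min\{\bar s(\sigma),0\}=\max\{s\le0:G(s,\sigma)\le\alpha\}$ is nonincreasing. It remains to prove that $\bar s$ is concave on the half-line where it is negative.

Adding a small independent Gaussian to $N$ preserves symmetry and log-concavity, and the resulting functions $\bar s$ converge pointwise. We may therefore assume that the density of $N$ is positive and smooth, with exponentially decaying derivatives. Then $G$ is smooth for $\sigma>0$, and $G_s>0$.

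Fix $\sigma>0$. Let $p$ be the density of $T:=\sigma N$, and set

$$V(s):=\min_c\mathbb E[(T-c)^2k(s+T)],\qquad \beta(s):=\frac{\mathbb E[Tk(s+T)]}{\mathbb Ek(s+T)}.$$

The minimum is attained at $c=\beta(s)$. For $j=0,1,2$ we have $\sigma^j\partial_\sigma^j\partial_s^{2-j}G=\partial_s\mathbb E[T^jk(s+T)]$. This is immediate for smooth $\chi$, and it follows for our $\chi$ by mollification, since all derivatives can be placed on the density. Implicit differentiation at $s=\bar s(\sigma)$ now gives

$$\bar s'(\sigma)=-\frac{\beta(s)}\sigma,\qquad \bar s''(\sigma)=-\frac{V'(s)}{\sigma^2G_s(s,\sigma)}.$$

We need $V'(s)\ge0$ for $s\le0$. By Lemma 1 with $P(s,t)=k(s+t)p(t)$, the smooth positive function $V$ is log-concave. So it suffices to show $V'(0)\ge0$.

Put $F:=\ell p$, $w:=-p'/p$ and $\beta:=\beta(0)$. The function $F$ is even and nonincreasing on $[0,\infty)$, while $w$ is odd and nondecreasing. Define

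$$c_0:=\int_0^\Delta F,\qquad c_1:=\int_\Delta^\infty F,\qquad b:=c_1^{-1}\int_\Delta^\infty tF.$$

Then $\beta=c_1b/(2c_0+c_1)>0$ and $c_1(b-\beta)=2c_0\beta$. Moving the $s$-derivative onto $p$ and using $\int_{-\Delta}^\infty(t-\beta)F=0$, we obtain

$$\begin{aligned}V'(0)&=\int_{-\Delta}^\infty(t-\beta)^2wF=\int_\Delta^\infty(t-\beta)^2wF-4\beta\int_0^\Delta t\,wF\\&\ge w(\Delta)\big(c_1(b-\beta)^2-2\beta c_0\Delta\big)=2w(\Delta)\,c_0\beta\,(b-\beta-\Delta).\end{aligned}$$

The inequality uses the monotonicity of $w$, Jensen's inequality, and $\int_0^\Delta tF\le c_0\Delta/2$.

Finally, $F\le F(\Delta)\le c_0/\Delta$ on $[\Delta,\infty)$. A mass $c_1$ on this half-line with that density bound has mean $b\ge\Delta+c_1\Delta/(2c_0)$. Hence $b-\beta=2c_0b/(2c_0+c_1)\ge\Delta$, and $V'(0)\ge0$. $\Box$

It follows that one constraint on the mean removes all nonconvexity.

**Theorem 1.** For all $\alpha,\mu,\tau$, the risk measure $\max\{\mathrm{SigVaR}(Z),\ \mathbb EZ+\tau^{-1}\log\mu\}$ is convex on $\mathcal L$. Consequently,

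$$\mathcal C:=\{x\in\mathcal X_{ss}(\alpha):\mathbb Ef(x,\Xi)\le-\tau^{-1}\log\mu\}$$

is a convex set.

*Proof.* By (3), the maximum equals $\mathbb EZ+\tau^{-1}(\log\mu-\min\{\bar s(\tau\,\mathrm{sd}(Z)),0\})$. The standard deviation is a seminorm, so Lemma 2 applies. $\Box$

### 3.1 Relationship with CC-P

For Gaussian data, biaffine $f$ and $\alpha\le1/2$, the chance constraint is a second-order cone constraint [4]. The next result shows that its approximation can be harder than the original.

**Theorem 2.** For every $\tau>0$, SigVaR is convex on $\mathcal L$ if and only if $\alpha\mu\le1$. For any fixed $\alpha,\mu,\tau$ with $\alpha\mu>1$, deciding feasibility of SigVaR-P is NP-hard. This holds with $\mathcal X$ a cube, $\Xi$ standard Gaussian, and $f$ biaffine with rational coefficients.

*Proof.* If $\alpha\mu\le1$, then (4) gives $G(0,\sigma)\ge\chi(0)=1/\mu\ge\alpha$. Hence $\bar s\le0$, and SigVaR equals the convex risk measure of Theorem 1.

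Now let $\alpha\mu>1$. Then $s_0:=\bar s(0)$ satisfies $\tanh(s_0/2)=(\alpha\mu-1)/(\mu+1)>0$. The function $\chi$ is bounded, and it is smooth near $s_0$. So, uniformly for $s$ near $s_0$,

$$G(s,\sigma)=\chi(s)+\tfrac12\chi''(s)\sigma^2+O(|\sigma|^3).$$

Since $\chi''(s_0)/\chi'(s_0)=-\tanh(s_0/2)$, the function $Q(\sigma):=\mathrm{SigVaR}(\sigma N)$ satisfies

$$Q(\sigma)=Q(0)-\frac{\tau(\alpha\mu-1)}{2(\mu+1)}\,\sigma^2+O(|\sigma|^3).\tag{5}$$

Thus $Q$ has a strict local maximum at $0$ and is not convex.

For hardness, recall that there is $\eta\in(0,1)$ for which the following is NP-hard [21]: given a graph and a positive integer $J$, distinguish a maximum cut of at least $J$ from one of at most $\eta J$. Taking $J$ disjoint copies of the graph, we may assume that $J$ is a perfect square. By (5) there are rational constants $\sigma_0>0$ and $r$, independent of the graph, with

$$Q(\sigma_0)<r<\min\{Q(\sigma):\sigma^2\le\eta\sigma_0^2\}.$$

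For a graph with $n$ vertices and edge set $E$, take $\mathcal X=[-1,1]^n$ and

$$f(x,\xi):=-r+\frac{\sigma_0}{2\sqrt J}\sum_{ij\in E}\xi_{ij}(x_i-x_j).$$

As $x$ ranges over the cube, the variance of $f(x,\Xi)$ ranges over $[0,\sigma_0^2\,\mathrm{maxcut}/J]$. SigVaR-P is therefore feasible in the first case and infeasible in the second. $\Box$

Expansion (5) explains the threshold: once $\alpha\mu>1$, SigVaR rewards adding variance to a nearly riskless decision.

### 3.2 Relationship with CVaR-P

We next show that such decisions cannot improve on CVaR-P.

**Lemma 3.** Let $\alpha\le1/4$, $\alpha\mu>1$ and $Z\in\mathcal L$. If $\mathrm{SigVaR}(Z)\le0\le\mathrm{CVaR}_{1-\alpha}(Z)$, then $\mathbb EZ<-\tau^{-1}\log\mu$.

*Proof.* Suppose otherwise. Then $\tau Z+\log\mu=s+T$, with $s\ge0$ and $T$ symmetric log-concave (possibly zero). Set $U:=s+|T|$, $\lambda:=\mathbb EU$ and $A:=2\alpha\le1/2$. By symmetry and $\chi\ge0$, the hypotheses imply

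$$\mathrm{CVaR}_{1-A}(U)\ge\log\mu>0,\qquad \mathbb E\chi(U)\le A.$$

The survival function of $U$ is log-concave, so it crosses $e^{-t/\lambda}$ at most once, from above. Hence $U$ is dominated in convex order by the exponential law with mean $\lambda$ [22]. CVaR respects this order, and $\chi$ is concave on $[0,\infty)$. Using also $\tanh u\ge1-e^{-u}$ for $u\ge0$, we find

$$\log\mu\le\lambda\log(e/A),\qquad \lambda+(2\lambda+2)/\mu\le A(\lambda+2).$$

Since $\mu>2/A$, the first inequality gives $\lambda>\log4/\log(2e)>0.8$. The second then gives $A>2/7$. Together they yield $\Gamma(A)\le0$, where

$$\Gamma(u):=\lambda+(2\lambda+2)(u/e)^\lambda-u(\lambda+2).$$

On $[2/7,1/2]$ we have $\lambda e^{-\lambda}u^{\lambda-1}\le e^{-1}(7/2)^{0.2}<1/2$, so $\Gamma$ is decreasing there. Thus $\Gamma(1/2)\le0$, which gives

$$4(\lambda+1)\le(2-\lambda)(2e)^\lambda\le\frac{4e}{\log(2e)}<6.5.$$

This contradicts $\lambda>0.8$. $\Box$

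**Theorem 3.** Let $\alpha\le1/4$, and let $\mu,\tau>0$ be arbitrary. Every local minimizer $\bar x$ of SigVaR-P with $\varphi(\bar x)\le\varphi_c$ is a global minimizer.

*Proof.* By Theorem 2 we may assume $\alpha\mu>1$. Suppose that $x\in\mathcal X_{ss}(\alpha)$ has $\varphi(x)<\varphi(\bar x)$. Every point of the segment $(\bar x,x]$ has objective value below $\varphi_c$, so its CVaR is positive. By continuity, the CVaR at $\bar x$ is nonnegative. Lemma 3 places both endpoints in $\mathcal C$. By Theorem 1 the segment is feasible, contradicting local optimality. $\Box$

**Corollary 1.** Let $\alpha\le1/4$. Suppose each solve in `SigVaR-Alg` returns a local minimizer that is no worse than its starting point. Then every iterate solves its subproblem globally.

*Proof.* The first starting point has objective value $\varphi_c$, and the values never increase. $\Box$

### 3.3 Relationship with SS-P and DC-P

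The smooth sigmoidal (SS) and difference-of-convex (DC) approximations reviewed in [1] also have representations of the form (1). There $W$ is logistic and uniform, respectively, and hence symmetric about a point. By [5], both approximations have convex feasible sets for all their parameter values when $\alpha\le1/2$. The threshold in Theorem 2 is therefore caused by the one-sided truncation $[\,\cdot\,]_+$ that distinguishes SigVaR.

## 4 Convexification for Skewed and Heavy-Tailed Data

For $a\in(0,1)$ and $\theta\in[0,1]$, define

$$\rho_{a,\theta}(Z):=(1-\theta)\mathrm{VaR}_{1-a}(Z)+\theta\,\mathrm{CVaR}_{1-a}(Z).$$

This is a GlueVaR risk measure [23]. It is positively homogeneous, so convexity and subadditivity coincide. Over all distributions it is subadditive only for $\theta=1$.

We first need a moment inequality. Its symmetric unimodal case is classical, and our proof uses the sign-change method of [22].

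**Lemma 4.** Let $Y$ have mean zero, finite variance, and a smooth positive density $g$ with $g^{-2}$ convex. Then $(\mathbb E|Y|)^2\le\frac34\mathbb EY^2$.

*Proof.* Write $Y=R(X)$, with $X$ uniform on $(-1,1)$ and $R$ increasing. Then $R''=\frac18(g^{-2})'\circ R$ is nondecreasing, so the third divided differences of $R$ are nonnegative. Let $R(x_0)=0$. After reflecting $Y$ if necessary, $x_0\ge0$. With $h:=1_{(x_0,1)}$ we have $\mathbb E|Y|=2\mathbb E[Rh]$. By Cauchy–Schwarz, it suffices to find a function $\pi$ with

$$\mathbb E[Rh]\le\mathbb E[R\pi],\qquad \operatorname{Var}\pi(X)\le3/16.\tag{6}$$

First let $x_0\le1/4$. Take the orthogonal projection of $h$ onto polynomials of degree at most two:

$$\pi(x)=\frac{1-x_0}2+\frac{1-x_0^2}4\Big(3x+5x_0\,\frac{3x^2-1}2\Big).$$

Its variance is $(1-x_0^2)^2(3+5x_0^2)/16\le3/16$. Moreover,

$$\pi(-1)=-\tfrac{1-x_0}4(1-2x_0-5x_0^2)<0,\qquad \pi(1)-1=\tfrac{1+x_0}4(1+2x_0-5x_0^2)>0.$$

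So $\pi$ takes each of the values $0$ and $1$ exactly once in $(-1,1)$, and $h-\pi$ changes sign at most three times. Orthogonality to quadratics forces exactly three changes, with pattern $+,-,+,-$. Let $P$ be the quadratic that interpolates $R$ at those three points. Then $R-P$ has the weak sign pattern $-,+,-,+$. Hence $\mathbb E[R(h-\pi)]=\mathbb E[(R-P)(h-\pi)]\le0$.

Now let $x_0>1/4$. Apply the preceding construction on the interval $(2x_0-1,1)$, whose midpoint is $x_0$, and set $\pi:=h$ elsewhere. The first inequality in (6) holds as before. The interval has probability $1-x_0$, and the conditional mean square of $h-\pi$ on it is $1/4-3/16=1/16$. By orthogonality,

$$\operatorname{Var}\pi(X)=\frac{1-x_0^2}4-\frac{1-x_0}{16}=\frac{3+x_0-4x_0^2}{16}\le\frac3{16}.\qquad\Box$$

**Theorem 4.** Let $a\in(0,1)$ and $\theta^*(a):=3a/(2+a)$.

1. If $\theta\ge\theta^*(a)$, then $\rho_{a,\theta}$ is convex on $\mathcal L$ for every law in $\mathcal B_\nu$, for all $\nu>1$ and in every dimension. This includes every log-concave law.
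2. If $\theta<\theta^*(a)$, then convexity fails for the uniform law on a triangle.

*Proof.* (1) Convexity involves two variables at a time, so we may take $d\le2$. A one-dimensional density $\phi^{-(\nu+1)}$ is the marginal of a planar density proportional to $(\phi(z)+|y|)^{-(\nu+2)}$. It thus suffices to treat planar densities $p=\phi^{-(\nu+2)}$.

Convexity and integrability give $\phi(\xi)\ge\varepsilon(1+|\xi|)$ for some $\varepsilon>0$. Take the inf-convolution of $\phi$ with $j|\cdot|$ and mollify it with an even kernel of radius $j^{-2}$. For large $j$, this gives smooth, convex, Lipschitz functions with the same lower bound, converging to $\phi$ almost everywhere. Since $\nu>1$, the normalized densities satisfy $\int(1+|\xi|)|p_j-p|\to0$. The VaR and CVaR of each affine function then converge. We may therefore assume that $p$ is smooth and positive, with

$$p(\xi)+|\nabla p(\xi)|\le C(1+|\xi|)^{-(\nu+2)}.$$

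This bound justifies the differentiations below.

By continuity, it is enough to show that $s\mapsto\rho_{a,\theta}(Z+sY)$ has a nonnegative second derivative at $0$ whenever $Z,Y\in\mathcal L$ have a joint density. We again call this density $p(z,y)$. Let $q(s)$ and $c(s)$ be the VaR and CVaR of $Z+sY$. Adding constants to $Z$ and $Y$ changes both by affine functions of $s$. So we may assume $q(0)=0$ and $\int y\,p(0,y)\,dy=0$. Set

$$m_j:=\int|y|^jp(0,y)\,dy,\qquad D_\pm:=\int_0^\infty r^2\,\partial_zp(0,\pm r)\,dr,\qquad D:=D_++D_-.$$

Differentiating $\mathbb P(Z+sY\le q(s))=1-a$ and $c'(s)=a^{-1}\mathbb E[Y1_{\{Z+sY>q(s)\}}]$ gives

$$q'(0)=0,\qquad q''(0)=-D/m_0,\qquad c''(0)=m_2/a.\tag{7}$$

To bound $D$, we use the gauge (2), which is convex because $p^{-1/3}=\phi^{(\nu+2)/3}$ is convex. The centering of $Y$ gives $\mathcal N(0,\pm1)=m_1^{-1/2}$ and $\partial_z\mathcal N(0,\pm1)=-m_1^{-3/2}D_\pm$. The tangent planes of $\mathcal N$ at these two points show that

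$$K\subseteq\big\{(z,y):-m_1^{1/2}-D_-z/m_1\le y\le m_1^{1/2}+D_+z/m_1\big\}.$$

If $D>0$, the part of the right-hand set with $z\le0$ is a triangle of area $2m_1^2/D$. The corresponding part of $K$ has area $\mathbb P(Z\le0)=1-a$. Whatever the sign of $D$, we conclude that

$$(1-a)D\le2m_1^2\le\tfrac32m_0m_2.$$

The last step is Lemma 4 for the density $p(0,\cdot)/m_0$. By (7),

$$(1-\theta)q''(0)+\theta c''(0)\ge m_2\Big(\frac\theta a-\frac{3(1-\theta)}{2(1-a)}\Big).$$

The right side is nonnegative exactly when $\theta\ge\theta^*(a)$.

(2) Let $(Z,Y)$ be uniform on $\{|y|\le z\le1\}$. For $0<t\le1-|s|$, the event $\{Z+sY\le t\}$ is a triangle of probability $t^2/(1-s^2)$. The conditional mean of $Z+sY$ on it is $2t/3$. Thus, for small $s$, we have $q(s)=\sqrt{(1-a)(1-s^2)}$ and

$$\rho_{a,\theta}(Z+sY)=\frac{2\theta}{3a}+\Big(1-\frac{\theta}{\theta^*(a)}\Big)\sqrt{(1-a)(1-s^2)}.$$

This is strictly concave when $\theta<\theta^*(a)$. $\Box$

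We now bound the conservatism that this correction introduces.

**Proposition 1.** We have $\mathrm{VaR}_{1-a}(Z)\le\rho_{a,\theta}(Z)\le\mathrm{VaR}_{1-a'}(Z)$, where $a'=ae^{-\theta}$ if $Z$ is log-concave, and $a'=a(1+\theta/(\nu-1))^{-\nu}$ if its law is in $\mathcal B_\nu$.

*Proof.* The first inequality is clear, and we may assume that $Z$ is not constant. Let $Z'$ equal $\mathrm{VaR}_{1-a}(Z)$ with probability $1-\theta$, and otherwise follow the law of $Z$ above that quantile. Then $\mathbb EZ'=\rho_{a,\theta}(Z)$. If $\bar F$ is the survival function of $Z$, then $\bar F(Z')$ equals $a$ with probability $1-\theta$ and is otherwise uniform on $(0,a)$. Jensen's inequality for $\log\bar F$, respectively $\bar F^{-1/\nu}$, gives $\bar F(\mathbb EZ')\ge a'$. $\Box$

To transfer these results to the sigmoid, define $\Psi(z):=\int_{-\infty}^z\psi$ and

$$\mathrm{SigVaR}_\theta(Z):=\mathrm{SigVaR}(Z)+\frac\theta\alpha\,\mathbb E\Psi\big(Z-\mathrm{SigVaR}(Z)\big).$$

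**Theorem 5.** Fix $\alpha,\mu,\tau$ and $\theta\in[0,1]$. The risk measure $\mathrm{SigVaR}_\theta$ is convex on $\mathcal L$ for every log-concave $\Xi$ if and only if

$$\theta\ge\frac{3\alpha\mu}{(2+\alpha)\mu+4}.$$

Moreover, for log-concave $\Xi$,

$$\mathcal X_{ss}(\alpha e^{-\theta})\subseteq\{x\in\mathcal X:\mathrm{SigVaR}_\theta(f(x,\Xi))\le0\}\subseteq\mathcal X_{ss}(\alpha).$$

*Proof.* Put $a:=\alpha/M$. The stated threshold equals $\theta^*(a)$. Since $\Psi(z)=M\,\mathbb E[z-W]_+$, identity (1) gives $\mathrm{SigVaR}_\theta(Z)=\rho_{a,\theta}(Z-W)$. The vector $(\Xi,W)$ is log-concave. Theorem 4(1) therefore gives sufficiency, and Proposition 1 gives the inclusions.

For necessity, let $\Xi$ be uniform on the triangle. For each $Z\in\mathcal L$,

$$\Lambda^{-1}\mathrm{SigVaR}_\theta(\Lambda Z)=\rho_{a,\theta}(Z-W/\Lambda)\longrightarrow\rho_{a,\theta}(Z)\qquad(\Lambda\to\infty).$$

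Convexity would pass to this limit, and Theorem 4(2) excludes it when $\theta<\theta^*(a)$. $\Box$

Taking $\theta=0$ shows that no choice of $\alpha,\mu,\tau$ makes the uncorrected SigVaR convex for all log-concave data.

## 5 Computational Implementation

The correction adds one variable and one constraint to SigVaR-P:

$$\min_{x\in\mathcal X,\ t\in\mathbb R}\varphi(x)\quad\text{s.t.}\quad\mathbb E\psi(f(x,\Xi)-t)\le\alpha,\qquad \theta\,\mathbb E\Psi(f(x,\Xi)-t)\le-\alpha t.\tag{8}$$

The first constraint says $t\ge\mathrm{SigVaR}(f(x,\Xi))$. On that range, $t+\theta\alpha^{-1}\mathbb E\Psi(f-t)$ has derivative at least $1-\theta\ge0$. Eliminating $t$ thus leaves exactly the constraint of Theorem 5. The choice $\theta=3\alpha/(2+\alpha)$ makes that constraint convex for every log-concave law and every $\mu,\tau$.

With $\delta:=\tau^{-1}\log(2+\mu)$, both $\psi$ and $\Psi$ vanish below $-\delta$. For $z\ge-\delta$,

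$$\Psi(z)=\frac{2(1+\mu)}{\mu\tau}\log\frac{(2+\mu)(1+\mu e^{\tau z})}{2+2\mu}-z-\delta.$$

Auxiliary variables satisfying $z_\xi\ge f(x,\xi)-t$ and $z_\xi\ge-\delta$ therefore turn a sample average version of (8) into a smooth NLP whenever the original problem functions are smooth.

### 5.1 Analytical Example

The table compares CVaR with $\rho_{\alpha,\theta^*(\alpha)}$ using Proposition 1. Both constraints are convex and imply the chance constraint at level $\alpha$. Each entry in the last four columns is a level $a'$, rounded down, such that every decision with violation probability at most $a'$ is retained. The underlying CVaR bounds are attained by exponential and Pareto laws.

| $\alpha$ | $\theta^*(\alpha)$ | CVaR, log-concave | Mixture, log-concave | CVaR, $\nu=3$ | Mixture, $\nu=3$ |
|---|---|---|---|---|---|
| 0.10 | 0.143 | 0.0367 | 0.0866 | 0.0296 | 0.0813 |
| 0.05 | 0.073 | 0.0183 | 0.0464 | 0.0148 | 0.0448 |
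| 0.01 | 0.015 | 0.00367 | 0.00985 | 0.00296 | 0.00977 |

## 6 Concluding Remarks

For elliptical log-concave data, SigVaR is convex exactly up to $\alpha\mu=1$, and Gaussian instances are NP-hard beyond that point. For $\alpha\le1/4$, the CVaR starting point of [1] keeps a descent method within a convex part of the feasible set. Without symmetry, a CVaR weight of exactly $3\alpha/(2+\alpha)$ is needed to make VaR convex for all log-concave laws, and this weight also suffices for Borell laws of tail index above one.

We have not determined whether the threshold $\alpha\mu=1$ remains valid for all symmetric log-concave laws. It also remains open how many scenarios are needed for the local minimizers of a sampled version of (8) to inherit these guarantees.
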